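# Stochastic Anderson Mixing with Summable Gradients: Almost Sure Convergence at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Bao and Liu proved that Stochastic Anderson Mixing (SAM) converges almost surely under one choice of parameters, and attains the optimal oracle complexity under another that depends on the horizon. We obtain both in one run, in a stronger form. With the same assumptions and any fixed batch size, a rule that sets the mixing parameter from the observed displacement gives $\sum_k\|\nabla f(x_k)\|^4<\infty$ almost surely. Hence the average of the first $N$ squared gradient norms is $o(N^{-1/2})$ almost surely, and its expectation meets the minimax bound at every $N$. To our knowledge this is new even for stochastic gradient descent, whose known almost sure rates lose an unbounded factor. We prove that such a loss is unavoidable for every predetermined Robbins–Monro schedule. A restarted version has the same rates and needs no problem constants. Finally, we show that an undamped, regularized Anderson projection suppresses outliers. This extends the result, with the optimal exponent, to noise of infinite variance.

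## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[F(x;\xi)],\tag{1}$$

where $f$ is smooth and may be nonconvex. A call to the stochastic first-order oracle ($\mathcal{SFO}$) at $x$ returns $\nabla F(x;\xi)$ for a fresh sample $\xi$. Accuracy $\epsilon$ means $\|\nabla f(x)\|^2\le\epsilon$.

Two kinds of guarantee are known for stochastic gradient descent (SGD) when the noise has bounded variance. If the horizon $N$ is given, a randomly chosen iterate has mean squared gradient $O(N^{-1/2})$ [8], which is optimal [2]. If the stepsizes satisfy the Robbins–Monro conditions

$$\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty,\tag{2}$$

then the gradients tend to zero almost surely [3]. The best almost sure rates we know are those of Sebbouh, Gower and Defazio [20] and Liu and Yuan [16]. They have the form $\min_{k<N}\|\nabla f(x_k)\|^2=o(1/\sum_{k<N}\beta_k)$. This gives $o(N^{-1/2+\kappa})$ for any chosen $\kappa>0$. It never gives $O(N^{-1/2})$, because (2) forces $\sum_{k<N}\beta_k=o(\sqrt N)$.

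Anderson mixing [1] improves a fixed-point step by a least-squares fit to recent iterates. Wei, Bao and Liu [21] adapted it to (1), and their theory has the same division. Under (2) they prove $\liminf_k\|\nabla f(x_k)\|=0$ almost surely, and a full limit if the stochastic gradients have bounded second moment. Stepsizes of order $k^{-r}$, with $r\in(1/2,1)$, give complexity $O(\epsilon^{-1/(1-r)})$. Their optimal bound $O(\epsilon^{-2})$ uses a batch size computed from the total budget.

This paper removes the division. Our contributions are as follows.

1. We keep the SAM update and change only its schedule. The fourth powers of the gradient norms then become summable. This gives $\nabla f(x_k)\to0$, the almost sure rate $o(N^{-1/2})$, and the optimal complexity at all accuracies at once. (See Theorem 1 and Corollaries 1–2.)
2. We obtain the same rates without knowing the Lipschitz constant, the variance or the initial gap. (See Theorem 2.)
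3. For noise with only a $p$-th moment, $1<p\le2$, we prove the corresponding optimal result for an undamped variant of SAM. No gradient is clipped or normalized. (See Theorem 3.)
4. We show that no deterministic schedule satisfying (2) guarantees even $O(N^{-1/2})$. The gain therefore cannot come from a better analysis of the schedules in [16, 20, 21]. (See Proposition 1.)

## 2 Methodology

### 2.1 Stochastic Anderson Mixing

We recall the update of [21]. Let $r_k$ be minus the average of a mini-batch of stochastic gradients at $x_k$. Write $\Delta x_i=x_{i+1}-x_i$ and $\Delta r_i=r_{i+1}-r_i$. For a memory $m\ge1$ and $m_k=\min\{m,k\}$, set

$$X_k=[\Delta x_{k-m_k},\dots,\Delta x_{k-1}],\qquad R_k=[\Delta r_{k-m_k},\dots,\Delta r_{k-1}].$$

Given a mixing parameter $\beta_k$, a damping parameter $\alpha_k$ and a regularization parameter $\delta_k$, SAM computes

$$\begin{aligned}\Gamma_k&\in\arg\min_\Gamma\ \|r_k-R_k\Gamma\|^2+\delta_k\|X_k\Gamma\|^2,\\ x_{k+1}&=x_k+\beta_kr_k-\alpha_k(X_k+\beta_kR_k)\Gamma_k.\end{aligned}\tag{3}$$

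The last term is absent when $k=0$. Taking $\alpha_k=0$ gives SGD. As in [21], we require $\delta_k\ge C\beta_k^{-2}$ for a constant $C>0$. We write $s=(1+C^{-1})^{1/2}$.

### 2.2 The displacement schedule

When noise dominates, a good stepsize is proportional to $\|\nabla f(x_k)\|^2$, which is not observed. We replace the gradient norm by a scale $\gamma_j$ and update it once per cycle from the distance travelled.

**Algorithm 1 (SAM with the displacement schedule).**

*Input:* $x_0$, memory $m$, batch size $n$, and $C,\beta,A,\gamma_0>0$. Set $t_0=0$. For $j=0,1,\dots$:

1. Set $y_j=x_{t_j}$ and $N_j=\lceil A/\gamma_j^2\rceil$.
2. For $k=t_j,t_j+1,\dots$, apply (3) with
$$\beta_k=\frac{\beta}{N_j},\qquad\delta_k\ge C\beta_k^{-2},\qquad0\le\alpha_k\le\frac1{4s\sqrt{N_j}}.$$
End the cycle at
$$t_{j+1}=\min\{t>t_j:\ t=t_j+N_j\ \text{ or }\ \|x_t-y_j\|\ge2\beta\gamma_j\}.$$
3. Set $\gamma_{j+1}=\max\{\gamma_j/2,\ \|x_{t_{j+1}}-y_j\|/\beta\}$.

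The history is kept from one cycle to the next. Both $\alpha_k$ and $\delta_k$ may depend on the current mini-batch, so the AdaSAM choice of $\delta_k$ in [21, Section 2.2] is allowed. If $\beta\le1/(16s^2)$, the range for $\alpha_k$ contains the range $\alpha_k\le\beta_k^{1/2}$ of [21]. No eigenvalue check is needed. The schedule stores one extra vector and makes no extra oracle calls.

### 2.3 Enhancement of the method

**Restarts.** The following scheme removes the need to tune $\beta$ and $A$.

**Algorithm 2 (restarted SAM).** For $i=0,1,\dots$, run Algorithm 1 from $x_0$ with empty history and with $\beta=2^{-i}$, $A=2^i$, $\gamma_0=1$. Abandon run $i$ just before the first cycle $j$ for which $\gamma_0^2+\dots+\gamma_j^2>4^i$. If there is no such cycle, the run continues forever.

For this algorithm, $x_0,x_1,\dots$ denote the points at which mini-batches are drawn, numbered consecutively over all runs.

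**Undamped projection.** Every column of $R_k$ is a difference of residuals. So if $r_k$ is an outlier, the least-squares problem can exchange it for any other residual in the window. Damping spoils this effect, since it leaves $(1-\alpha_k)r_k$ in the step. For heavy-tailed noise we therefore take $\alpha_k=1$, add a Tikhonov term as in [19], and adapt the batch size. For $p\in(1,2]$ put

$$q=\frac{3p-2}{p-1}=2+\frac p{p-1}\ \ge4.$$

The constants $L$ and $\sigma$ below are those of Section 3.

**Algorithm 3 (undamped SAM).**

*Input:* $x_0$, memory $m$, and $\theta,\gamma_0>0$. Set $\beta=\theta/L$, and set $x_k=x_0$, $\gamma_k=\gamma_0$ for all $k<0$. For $k=-m,-m+1,\dots$:

1. Compute $r_k$ at $x_k$ with batch size $n_k=\lceil(2\sigma/(\theta^2\gamma_k))^{q-2}\rceil$.
2. If $k\ge0$, form $X_k,R_k$ from the last $m$ differences and set
$$\begin{aligned}\Gamma_k&=\arg\min_\Gamma\ \|r_k-R_k\Gamma\|^2+\beta^{-2}\|X_k\Gamma\|^2+\gamma_k^2\|\Gamma\|^2,\\ x_{k+1}&=x_k+\beta r_k-(X_k+\beta R_k)\Gamma_k,\\ \gamma_{k+1}&=\min\{2\gamma_k,\ \max\{\gamma_k/2,\|r_k\|\}\}.\end{aligned}$$

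## 3 Theory

This section states the results, and Appendix A proves them. We use two assumptions. For $p=2$ they are the assumptions of [21, Theorem 1].

**Assumption 1.** The function $f$ is differentiable and bounded below by $f^{low}$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** Oracle calls use independent samples. For some $p\in(1,2]$ and $\sigma>0$, and for all $x$,

$$\mathbb E\,\nabla F(x;\xi)=\nabla f(x),\qquad\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^p\le\sigma^p.$$

Let $D>0$ satisfy $f(x_0)-f^{low}\le D$. Then $\|\nabla f(x_0)\|^2\le2LD$. Put $\sigma_n=\sigma/\sqrt n$ and

$$\psi_{q,\lambda}(a)=\min\{a^2,\ a^q/\lambda^{q-2}\},\qquad a\ge0.$$

Each theorem below is a bound over an infinite run, of the form

$$\mathbb E\sum_{t=0}^\infty\psi_{q,\lambda}\big(\|\nabla f(z_t)\|\big)\le B<\infty.\tag{4}$$

### 3.1 Convergence and complexity

**Theorem 1.** *Let Assumptions 1 and 2 hold with $p=2$. Run Algorithm 1 with $\beta\le1/(8L)$ and $A\ge24\sigma_n^2$. Then, with an absolute constant $c$,*

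$$\mathbb E\sum_{k=0}^\infty\min\Big\{\|\nabla f(x_k)\|^2,\frac{\|\nabla f(x_k)\|^4}{\sigma_n^2}\Big\}\le B:=\frac{cA}{\sigma_n^2}\Big(\frac D\beta+\gamma_0^2+\frac{\|\nabla f(x_0)\|^4}{\gamma_0^2}\Big).\tag{5}$$

*The choice $\beta=1/(8L)$, $A=24\sigma_n^2$, $\gamma_0^2=2LD$ gives $B=O(LD)$. Moreover, the random sequence $(\beta_k)$ satisfies (2) almost surely.*

**Theorem 2.** *Let Assumptions 1 and 2 hold with $p=2$. Almost surely, Algorithm 2 restarts only finitely often. For its iterates, the left side of (5) is bounded by a universal polynomial in $L$, $D$, $\sigma_n$ and $1/\sigma_n$.*

**Theorem 3.** *Let Assumptions 1 and 2 hold with $p\in(1,2]$. Let $q=(3p-2)/(p-1)$ and $m+1\ge q/p$. There are $\theta,c>0$, depending only on $p$ and $m$, with the following property. If $z_t$ is the point of the $t$-th $\mathcal{SFO}$-call of Algorithm 3, then (4) holds with $\lambda=\sigma$ and*

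$$B=c\Big(LD+\gamma_0^2+\frac{\|\nabla f(x_0)\|^q}{\gamma_0^{q-2}}\Big).$$

*The choice $\gamma_0^2=2LD$ gives $B\le5cLD$.*

The rates all follow from (4). In Theorems 1 and 2 we have $q=4$, $\lambda=\sigma_n$ and $z_t=x_t$.

**Corollary 1.** *Suppose that (4) holds with $q>2$, and let $M_N=\frac1N\sum_{t<N}\|\nabla f(z_t)\|^2$.*

*(a) Almost surely, $\sum_t\|\nabla f(z_t)\|^q<\infty$, $\nabla f(z_t)\to0$, and $M_N=o(N^{-2/q})$.*

*(b) For every $N\ge1$,*

$$\mathbb EM_N\le\frac BN+\Big(\frac{\lambda^{q-2}B}N\Big)^{2/q}.$$

*Moreover, $\mathbb EM_N=o(N^{-2/q})$.*

*(c) The number $\mathcal N_\epsilon$ of all indices $t$ with $\|\nabla f(z_t)\|^2>\epsilon$ satisfies*

$$\mathbb E\mathcal N_\epsilon\le B\max\{\epsilon^{-1},\ \lambda^{q-2}\epsilon^{-q/2}\}.$$

*As $\epsilon\to0$, we have $\epsilon^{q/2}\mathcal N_\epsilon\to0$ almost surely and in mean.*

Take $n=1$ and the tuned parameters of Theorem 1. For every $N$, an iterate chosen uniformly from the first $N$ has mean squared gradient $O(LD/N+\sigma\sqrt{LD/N})$. The corresponding complexity is $O(LD/\epsilon+LD\sigma^2/\epsilon^2)$. By (c), the same quantity bounds the expected number of calls that are *ever* made at points that are not $\epsilon$-accurate.

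The almost sure rate is also attained by a computable output. We use the post-selection step of [8]. At $N=2^i$, $i\ge1$, draw $i$ points independently and uniformly from $z_0,\dots,z_{N-1}$. Estimate the gradient at each with $\lceil N/i\rceil$ fresh samples, and let $w_N$ be the point whose estimate has the smallest norm. Up to time $N$, this uses at most $4N$ additional calls.

**Corollary 2.** *In the setting of any of Theorems 1–3, $\|\nabla f(w_N)\|^2=o(N^{-2/q})$ almost surely.*

### 3.2 Sharpness

Arjevani et al. [2, Theorem 3] prove the following for $p=2$, small $\epsilon$ and sufficiently large dimension. On some instance, any randomized algorithm needs $\Omega(LD\sigma^2\epsilon^{-2})$ calls to achieve $\mathbb E\|\nabla f\|\le\sqrt\epsilon$. For $p\in(1,2]$, Liu and Zhou [17, Theorem 3.3], refining [24], prove the bound $\Omega(LD\sigma^{q-2}\epsilon^{-q/2})$ for zero-respecting algorithms. Algorithm 3 started at $0$ belongs to this class, since it stays in the span of the observed gradients.

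So for the tuned versions of Theorems 1 and 3, the leading term in Corollary 1(b) is optimal up to the constant. It also follows that the exponent $q$ in (4) cannot be lowered in a dimension-free bound. The little-$o$ statements concern a fixed problem, whereas the hard instances change with $\epsilon$.

The next result covers every deterministic schedule allowed in Theorems 1–3 of [21], as well as SGD under (2).

**Proposition 1.** *Let $\beta_k>0$ be deterministic with $\sum_k\beta_k^2<\infty$, and let $L,D,C>0$. There is a convex $f:\mathbb R\to\mathbb R$ satisfying Assumption 1, with $f(0)-\inf f=D$, for which the following holds. With $x_0=0$, exact gradients, $\alpha_k\in[0,1]$ and $\delta_k\ge C\beta_k^{-2}$, the iterates (3) satisfy*

$$\limsup_{N\to\infty}\sqrt N\,\min_{k<N}|f'(x_k)|^2=\infty.$$

**Remark 1.** Theorems 1 and 2 include SGD, and their gain comes from the schedule. Theorem 3 depends on the projection. Take $f(x)=x^2/2$ and $\nabla F(x;\xi)=x+\xi$, where $\xi$ is centered, $\mathbb E|\xi|^p<\infty$ and $\mathbb E\xi^2=\infty$. If $\Gamma_k$ is replaced by $0$ in Algorithm 3, then $\mathbb Ex_1^2=\infty$, and the left side of (4) is infinite.

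## 4 Related work

Later variants of SAM reduce its memory [22, 23] or treat minimax problems [10]. As far as we know, none has an almost sure rate of order $N^{-1/2}$. For AdaGrad-type stepsizes, Li and Orabona [15] prove $\liminf_kk^{1/2-\kappa}\|\nabla f(x_k)\|^2=0$ almost surely. Restarting the method of [8] with doubled horizons does give $O(N^{-1/2})$ in expectation for all $N$. That scheme returns to $x_0$ infinitely often, so it gives neither convergence nor (4). Logarithmic obstructions for prescribed schedules are also known in the convex case, for a different error measure [14]. For deterministic methods, little-$o$ complexity bounds appear in [9].

Several ingredients of our schedule have precedents. Trajectory-dependent stepsizes go back to Kesten [13]. Distance-based diagnostics appear in [18], and epochs that end on leaving a ball appear in [7]. Matching the sampling effort to the gradient norm is the idea of the norm test [5] and of Ji et al. [12], who cap the batch size using the target accuracy. Summability of squared radii is central to stochastic trust-region analysis [4], and our restarts resemble expanding truncations [6]. The new step is Lemma 4. It charges the cost of a scale that is too small to the potential $\|\nabla f\|^4/\gamma^2$. Thus no cap and no union bound over time is needed.

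Under heavy-tailed noise, optimal fixed-horizon rates are known with clipping [24] and with normalization [11, 17]. Theorem 3 attains these rates in mean square, at all horizons, and in little-$o$ form almost surely. We are not aware of an earlier use of the Anderson projection for this purpose.

## 5 Conclusion

A schedule driven by the displacement makes the fourth powers of the gradient norms of SAM summable. This one bound gives almost sure convergence, optimal complexity and the almost sure rate $o(N^{-1/2})$. An undamped projection carries these conclusions, with the appropriate exponent, to noise of infinite variance.

The results are theoretical, and we report no experiments. The constants in Theorem 2 are not optimal, and those in Theorem 3 grow quickly with $m$ and $1/(p-1)$. We claim no pointwise rate for the last iterate, and we do not treat variance reduction for finite sums.

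## A Proofs

Write $g_k=\nabla f(x_k)$ and $r_k=-g_k-e_k$. Let $\mathcal F_k$ be the $\sigma$-algebra of everything that happens before the $k$-th mini-batch is drawn. Then $\mathbb E[e_k\mid\mathcal F_k]=0$.

The error $e$ of a mini-batch of size $n$ satisfies the von Bahr–Esseen bound

$$\mathbb E\|e\|^p\le2^{2-p}\sigma^pn^{1-p}.\tag{6}$$

This follows by adding one sample at a time in the standard inequality $\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}x^{\mathrm T}y+2^{2-p}\|y\|^p$.

### A.1 Bounded variance

Here $p=2$, $\psi=\psi_{4,\sigma_n}$, and $c$ denotes absolute constants. The first lemma is a form of an estimate in the proof of [21, Lemma 2].

**Lemma 1.** *If $\alpha_k\ge0$ and $\delta_k\ge C\beta_k^{-2}$, then (3) reads $x_{k+1}=x_k+\beta_k(r_k+b_k)$ with $\|b_k\|\le\alpha_ks\|r_k\|$.*

*Proof.* Let $w=(\|R_k\Gamma_k\|^2+\delta_k\|X_k\Gamma_k\|^2)^{1/2}$. The normal equations give $w^2=r_k^{\mathrm T}R_k\Gamma_k\le\|r_k\|w$, so $w\le\|r_k\|$. By Cauchy–Schwarz,

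$$\|R_k\Gamma_k+\beta_k^{-1}X_k\Gamma_k\|\le\|R_k\Gamma_k\|+C^{-1/2}\delta_k^{1/2}\|X_k\Gamma_k\|\le sw.\qquad\square$$

For Algorithm 1, let $I_j=\{t_j,\dots,t_{j+1}-1\}$ and define

$$h=\beta L,\qquad\eta=\frac{\sigma_n^2}A,\qquad a_j=\|\nabla f(y_j)\|,\qquad u_j=\frac{y_{j+1}-y_j}\beta,\qquad G_j=\frac1{N_j}\sum_{k\in I_j}\|g_k\|^2.$$

The $t_j$ are finite stopping times, and we write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{t_j}]$. The event $\{t_j+i\in I_j\}$ belongs to $\mathcal F_{t_j+i}$. Hence one-step conditional bounds can be summed over $I_j$.

By Lemma 1 and the stopping rule, every $k\in I_j$ satisfies

$$\|b_k\|\le\frac{\|r_k\|}{4\sqrt{N_j}},\qquad\|g_k-\nabla f(y_j)\|\le2h\gamma_j.\tag{7}$$

We also have $\sigma_n^2/N_j\le\eta\gamma_j^2$ and

$$\|u_j\|\le\gamma_{j+1},\qquad a_{j+1}\le a_j+h\gamma_{j+1}.\tag{8}$$

**Lemma 2.** *For any $\beta,A,\gamma_0>0$, there are random variables $Z_j\ge0$ with $\mathbb E_jZ_j^2\le2\eta\gamma_j^2$ and*

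$$\Big\|u_j+\frac1{N_j}\sum_{k\in I_j}g_k\Big\|\le\frac1{4N_j}\sum_{k\in I_j}\|g_k\|+Z_j.\tag{9}$$

*Furthermore,*

$$\mathbb E_j\gamma_{j+1}^2\le(\tfrac14+4\eta)\gamma_j^2+4\,\mathbb E_jG_j,\tag{10}$$

*and $\gamma_j^2$, $a_j^2$, $G_j$ and $f(y_j)$ are integrable.*

*Proof.* We have $u_j=N_j^{-1}\sum_{k\in I_j}(-g_k-e_k+b_k)$. By (7), inequality (9) holds with

$$Z_j=\frac1{N_j}\Big\|\sum_{k\in I_j}e_k\Big\|+\frac1{4N_j^{3/2}}\sum_{k\in I_j}\|e_k\|.$$

Orthogonality of martingale differences gives $\mathbb E_j\|\sum_{I_j}e_k\|^2\le N_j\sigma_n^2$. Cauchy–Schwarz gives $\mathbb E_j(\sum_{I_j}\|e_k\|)^2\le N_j^2\sigma_n^2$. By Minkowski's inequality, $\mathbb E_jZ_j^2\le\frac{25}{16}\sigma_n^2/N_j\le2\eta\gamma_j^2$.

Since $|I_j|\le N_j$, (9) gives $\|u_j\|\le\frac54\sqrt{G_j}+Z_j$. Hence $\|u_j\|^2\le4G_j+2Z_j^2$. Now (10) follows from $\gamma_{j+1}^2\le\gamma_j^2/4+\|u_j\|^2$.

Finally, $G_j\le(a_j+2h\gamma_j)^2$ by (7). Induction using (8) and (10) shows that $\gamma_j$, $a_j$ and $y_j$ are square integrable. Assumption 1 then makes $f(y_j)$ integrable. $\square$

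The next lemma shows that the scale is not often too large.

**Lemma 3.** *If $h\le1/8$ and $\eta\le1/24$, then $\sum_{j\ge0}\mathbb E\gamma_j^2\le2\gamma_0^2+16D/\beta$.*

*Proof.* Let $k\in I_j$. By (7),

$$g_k^{\mathrm T}b_k\le\frac{\|g_k\|^2}8+\frac{\|r_k\|^2}{8N_j},\qquad\frac{L\beta_k}2\|r_k+b_k\|^2\le\frac{25h}{32N_j}\|r_k\|^2\le\frac{\|r_k\|^2}{8N_j}.$$

Smoothness therefore gives

$$f(x_{k+1})\le f(x_k)+\beta_k\Big(g_k^{\mathrm T}r_k+\frac{\|g_k\|^2}8+\frac{\|r_k\|^2}{4N_j}\Big).$$

Given $\mathcal F_k$, the bracket has expectation at most $-\frac12\|g_k\|^2+\sigma_n^2/(4N_j)$. Summing over the cycle,

$$\mathbb E_jf(y_{j+1})\le f(y_j)-\frac\beta2\,\mathbb E_jG_j+\frac{\beta\eta}4\gamma_j^2.$$

Put $S=\sum_{j\le J}\mathbb E\gamma_j^2$, which is finite. Telescoping yields $\sum_{j<J}\mathbb EG_j\le2D/\beta+\eta S/2$. By (10),

$$S\le\gamma_0^2+(\tfrac14+6\eta)S+8D/\beta\le\gamma_0^2+S/2+8D/\beta.$$

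Rearrange and let $J\to\infty$. $\square$

A scale that is too small can produce a long cycle at a large gradient. The next lemma bounds this cost, with no restriction on the parameters.

**Lemma 4.** *Let $\beta,A,\gamma_0>0$ be arbitrary, and put $P_j=a_j^4/\gamma_j^2$. Let $\tau\in\{1,2,\dots,\infty\}$ satisfy $\{j<\tau\}\in\mathcal F_{t_j}$ for all $j$. Then*

$$\mathbb E\sum_{j<\tau}\sum_{k\in I_j}\psi(\|g_k\|)\le c\,(1+\eta^{-1})\big((1+h)^4+\eta^2\big)\Big(P_0+\mathbb E\sum_{j<\tau}\gamma_j^2\Big).$$

*Proof.* We first prove the pathwise inequality

$$P_{j+1}\le\frac12P_j+17^4(1+h)^4\gamma_{j+1}^2+57\,\frac{a_j^2Z_j^2}{\gamma_j^2}.\tag{11}$$

If $a_j\le16(1+h)\gamma_{j+1}$, then (8) gives $a_{j+1}\le17(1+h)\gamma_{j+1}$, and the second term suffices.

Now suppose $a_j>16(1+h)\gamma_{j+1}$. Then $a_{j+1}\le\frac{17}{16}a_j$, so $a_{j+1}^4\le2a_j^4$. If $\gamma_{j+1}\ge2\gamma_j$, the first term suffices.

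In the remaining case $\|u_j\|\le\gamma_{j+1}<2\gamma_j$, so the cycle has full length $N_j$. Also $2h\gamma_j\le4h\gamma_{j+1}\le a_j/4$ and $\|u_j\|\le a_j/16$. By (7), the average of the $g_k$ over $I_j$ has norm at least $3a_j/4$, and each $g_k$ has norm at most $5a_j/4$. Thus (9) gives

$$Z_j\ge\Big(\frac34-\frac1{16}-\frac5{16}\Big)a_j=\frac38a_j.$$

Since $\gamma_{j+1}\ge\gamma_j/2$, we get $P_{j+1}\le8a_j^4/\gamma_j^2\le57a_j^2Z_j^2/\gamma_j^2$. This proves (11).

By Lemma 2, the last term of (11) has $\mathbb E_j$-expectation at most

$$114\eta a_j^2=114\eta\gamma_j\sqrt{P_j}\le\tfrac14P_j+114^2\eta^2\gamma_j^2.$$

Multiply (11) by $\mathbf 1_{j+1<\tau}$. In the first and third terms on the right, bound this indicator by $\mathbf 1_{j<\tau}$. Taking expectations gives

$$\mathbb E[P_{j+1}\mathbf 1_{j+1<\tau}]\le\tfrac34\mathbb E[P_j\mathbf 1_{j<\tau}]+c(1+h)^4\,\mathbb E[\gamma_{j+1}^2\mathbf 1_{j+1<\tau}]+c\eta^2\,\mathbb E[\gamma_j^2\mathbf 1_{j<\tau}].$$

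All terms are finite by induction. Summing over $j$,

$$\mathbb E\sum_{j<\tau}P_j\le4P_0+c\big((1+h)^4+\eta^2\big)\,\mathbb E\sum_{j<\tau}\gamma_j^2.\tag{12}$$

Let $w=a_j+2h\gamma_j$. By (7) and $N_j\le1+A/\gamma_j^2$,

$$\sum_{k\in I_j}\psi(\|g_k\|)\le w^2+\frac{w^4}{\eta\gamma_j^2}\le\gamma_j^2+(1+\eta^{-1})\frac{w^4}{\gamma_j^2}\le\gamma_j^2+(1+\eta^{-1})(8P_j+128h^4\gamma_j^2).$$

Sum over $j<\tau$ and use (12). $\square$

**Proof of Theorem 1.** Apply Lemma 4 with $\tau=\infty$, and then Lemma 3. Since $h\le1/8$ and $\eta\le1/24$, this gives (5). The tuned bound follows from $\|g_0\|^2\le2LD$.

By Lemma 3, $\sum_j\gamma_j^2<\infty$ almost surely. Hence $\sum_k\beta_k^2\le\beta^2\sum_jN_j^{-1}\le\beta^2A^{-1}\sum_j\gamma_j^2<\infty$. Since $\gamma_j\to0$, infinitely many cycles have $\gamma_{j+1}<2\gamma_j$. Each of these has full length and contributes $\beta$ to $\sum_k\beta_k$. $\square$

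**Proof of Theorem 2.** Condition on run $i$ being started, and let $\tau$ be the cycle before which it is abandoned. Then $\tau\ge1$, $\{j<\tau\}\in\mathcal F_{t_j}$, and $\sum_{j<\tau}\gamma_j^2\le4^i$. In this run $h\le L$, $\eta=2^{-i}\sigma_n^2$ and $P_0\le4L^2D^2$. By Lemma 4, the expected contribution of the run is at most $8^iK$, where

$$K=c\,(1+\sigma_n^{-2})\big((1+L)^4+\sigma_n^4\big)(1+4L^2D^2).$$

Let $i_*$ be the least integer with $2^{i_*}\ge\Lambda:=\max\{8,8L,24\sigma_n^2,512D\}$. For $i\ge i_*$, Lemma 3 applies to the run continued indefinitely. By Markov's inequality, the run is abandoned with probability at most

$$4^{-i}(2+16\cdot2^iD)\le1/16.$$

So run $i\ge i_*$ is started with probability at most $16^{i_*-i}$, and the number of restarts is almost surely finite. The total expectation is at most

$$K\sum_{i<i_*}8^i+K\sum_{i\ge i_*}8^i16^{i_*-i}\le3K8^{i_*}\le24K\Lambda^3.\qquad\square$$

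### A.2 Heavy-tailed noise

We now consider Algorithm 3, with $\theta\le1/4$ and $(1+3\theta)^q\le2$. In this subsection $c$ denotes constants that depend only on $p$ and $m$, and not on $\theta$. Put

$$v_k=(x_{k+1}-x_k)/\beta,\qquad\omega_k=\|e_k\|/\gamma_k.$$

Then $v_k=0$ for $k<0$, and $\|g_{k+1}-g_k\|\le\theta\|v_k\|$. Scales whose indices differ by at most $m$ agree within a factor $2^m$. Since $(q-2)(p-1)=p$, the bound (6) gives

$$\mathbb E[\omega_k^p\mid\mathcal F_k]\le\theta^{2p},\qquad\mathbb P(\omega_k>\theta\mid\mathcal F_k)\le\theta\qquad(k\ge-m).\tag{13}$$

Part (iii) of the next lemma says that the step is controlled by the smallest residual in the window.

**Lemma 5.** *For $k\ge0$:*

*(i) $\|v_k\|\le\sqrt2\,\|r_k\|$;*

*(ii) $\|v_k-r_k\|\le\|R_k\|\,\|r_k\|/\gamma_k$;*

*(iii) $\|v_k\|\le c\,(\gamma_k+\min_{0\le i\le m}\|r_{k-i}\|)$.*

*Proof.* Let $V_k$ be the minimum value of the problem defining $\Gamma_k$. Since $v_k=(r_k-R_k\Gamma_k)-\beta^{-1}X_k\Gamma_k$, we have $\|v_k\|^2\le2V_k$. Testing $\Gamma=0$ proves (i).

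Let $w^2=\|R_k\Gamma_k\|^2+\beta^{-2}\|X_k\Gamma_k\|^2$. The normal equations give

$$w^2+\gamma_k^2\|\Gamma_k\|^2=r_k^{\mathrm T}R_k\Gamma_k\le\gamma_k^2\|\Gamma_k\|^2+\frac{\|R_k\|^2\|r_k\|^2}{4\gamma_k^2}.$$

Since $\|v_k-r_k\|^2\le2w^2$, (ii) follows.

For (iii), fix $l\ge-m$ and let $l\le k\le l+m$. If $k\ge0$, test the vector $\Gamma$ whose last $k-l$ entries are $1$ and whose other entries are $0$. Then $r_k-R_k\Gamma=r_l$ and $X_k\Gamma=x_k-x_l$, so

$$\|v_k\|\le\sqrt2\Big(\|r_l\|+\sum_{i=l}^{k-1}\|v_i\|+\sqrt m\,2^m\gamma_l\Big).$$

This also holds for $k<0$, where $v_k=0$. Induction over $k=l,\dots,l+m$ gives $\|v_k\|\le c(\|r_l\|+\gamma_l)$. Now use $\gamma_l\le2^m\gamma_k$ and minimize over $l$. $\square$

For all integers $k$ define

$$Q_k=\gamma_k^2+\frac{\|g_k\|^q}{2^q\gamma_k^{q-2}},\qquad\rho_k=\max_{0\le i\le m}(\gamma_{k-i}+\|g_{k-i}\|),\qquad W_k=\frac{\rho_k^q}{\gamma_k^{q-2}},$$

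and let $\Phi_k=4(f(x_k)-f^{low})/\beta+Q_k$. We have $\rho_k\ge\gamma_k$ and $q\ge4$, and the scales in a window are comparable. Therefore

$$\rho_k^2\le\rho_k^3/\gamma_k\le W_k,\qquad Q_k\le W_k\le c\sum_{i=0}^mQ_{k-i}.\tag{14}$$

Smoothness gives

$$\frac{f(x_{k+1})-f(x_k)}\beta\le g_k^{\mathrm T}v_k+\frac\theta2\|v_k\|^2.\tag{15}$$

**Lemma 6.** *Let $k\ge0$. On the event $\mathcal E_k=\{\max_{0\le i\le m}\omega_{k-i}\le\theta\}$,*

$$\Phi_{k+1}-\Phi_k+\tfrac12Q_k\le c\,\theta W_k.$$

*Proof.* On $\mathcal E_k$ we have $\|r_l\|\le\rho_k$ and $\|v_l\|\le\sqrt2\rho_k$ for $k-m\le l\le k$. Each column of $R_k$ therefore satisfies

$$\|\Delta r_l\|\le\theta\|v_l\|+\theta(\gamma_l+\gamma_{l+1})\le4\theta\rho_k.$$

By Lemma 5(ii), $\|v_k+g_k\|\le\|v_k-r_k\|+\theta\gamma_k\le c\theta\rho_k^2/\gamma_k$. From (14) and (15),

$$\frac{f(x_{k+1})-f(x_k)}\beta\le-\|g_k\|^2+c\theta W_k.$$

It remains to show that $Q_{k+1}\le\frac12Q_k+4\|g_k\|^2$.

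Suppose $\|r_k\|\le2\gamma_k$. Then $\gamma_{k+1}=\max\{\gamma_k/2,\|r_k\|\}$, and

$$\|g_{k+1}\|\le\|r_k\|+\theta\gamma_k+\sqrt2\theta\|r_k\|\le2\gamma_{k+1}.$$

Hence $Q_{k+1}\le2\gamma_{k+1}^2=\max\{\gamma_k^2/2,\,2\|r_k\|^2\}$. The claim follows because $2\|r_k\|^2\le4\|g_k\|^2+\gamma_k^2/4$.

Suppose $\|r_k\|>2\gamma_k$. Then $\gamma_{k+1}=2\gamma_k$, $\|g_k\|\ge\gamma_k$ and $\|r_k\|\le2\|g_k\|$. So $\|g_{k+1}\|\le(1+3\theta)\|g_k\|$, and

$$Q_{k+1}\le4\gamma_k^2+\frac2{2^{q-2}}\cdot\frac{\|g_k\|^q}{2^q\gamma_k^{q-2}}\le4\|g_k\|^2+\frac12Q_k.\qquad\square$$

**Proof of Theorem 3.** For $k\ge0$ let $U_k=\min_{0\le i\le m}\omega_{k-i}$ and $Y_k=\gamma_k^2U_k^q$. Set $Y_k=0$ for $k<0$.

We have $U_k^q\le\prod_{i=0}^m\omega_{k-i}^{q/(m+1)}$, and $q/(m+1)\le p$. Condition successively on $\mathcal F_k,\dots,\mathcal F_{k-m}$, and use (13) with Jensen's inequality. This gives

$$\mathbb EY_k\le4^m\theta^{2q}\,\mathbb E\gamma_{k-m}^2\le4^m\theta\,\mathbb EQ_{k-m}.\tag{16}$$

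By Lemma 5(iii), $\|v_k\|\le c(\rho_k+\gamma_kU_k)$ for $k\ge0$. Thus $\rho_{k+1}\le c(\rho_k+\gamma_kU_k)$, and so

$$W_{k+1}\le c(W_k+Y_k).\tag{17}$$

This also holds for $k<0$, where $W_{k+1}=W_k$. The same bound on $v_k$, together with (14), (15) and $U_k^2\le1+U_k^q$, gives

$$\frac{f(x_{k+1})-f(x_k)}\beta\le c(W_k+Y_k).\tag{18}$$

Since $\gamma_k\le2^k\gamma_0$ for $k\ge0$, the first bound in (16) shows that $Y_k$ is integrable. By (17) and (18), so are $W_k$, $Q_k$ and $\Phi_k$.

Use (18) and $Q_{k+1}\le W_{k+1}$, and iterate (17). For every outcome and every $k\ge0$,

$$\Phi_{k+1}-\Phi_k+\tfrac12Q_k\le cW_{k-m}+c\sum_{i=0}^mY_{k-i}.$$

We apply this off $\mathcal E_k$ and Lemma 6 on $\mathcal E_k$:

$$\Phi_{k+1}-\Phi_k+\tfrac12Q_k\le c\theta W_k+cW_{k-m}\mathbf 1_{\mathcal E_k^c}+c\sum_{i=0}^mY_{k-i}.$$

The variable $W_{k-m}$ is $\mathcal F_{k-m}$-measurable, and $\mathbb P(\mathcal E_k^c\mid\mathcal F_{k-m})\le(m+1)\theta$ by (13). By (14) and (16), there is $c_1=c_1(p,m)$ such that

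$$\mathbb E\Phi_{k+1}-\mathbb E\Phi_k+\tfrac12\mathbb EQ_k\le c_1\theta\sum_{i=0}^{2m}\mathbb EQ_{k-i}.$$

Now fix $\theta$ so that also $c_1\theta(2m+1)^2\le1/4$. Sum over $0\le k<K$, using $\Phi_K\ge0$ and $Q_k=Q_0$ for $k<0$. We obtain $\frac14\sum_{k=0}^{K-1}\mathbb EQ_k\le\Phi_0+Q_0/4$. Hence

$$\sum_{k\ge0}\mathbb EQ_k\le5\Phi_0\le20LD/\theta+5Q_0.$$

Finally, iteration $k$ makes $n_k$ calls at $x_k$, and

$$n_k\psi_{q,\sigma}(\|g_k\|)\le\|g_k\|^2+\Big(\frac2{\theta^2}\Big)^{q-2}\frac{\|g_k\|^q}{\gamma_k^{q-2}}\le2^q\Big(1+\Big(\frac2{\theta^2}\Big)^{q-2}\Big)Q_k.$$

Summing over $k\ge-m$ proves the theorem. $\square$

### A.3 Rates and sharpness

**Proof of Corollary 1.** Write $\psi=\psi_{q,\lambda}$, $\zeta_t=\|\nabla f(z_t)\|$ and $T_K=\sum_{t\ge K}\psi(\zeta_t)$. By (4), $T_K\to0$ almost surely and in mean. So almost surely $\zeta_t\to0$, and $\psi(\zeta_t)=\zeta_t^q/\lambda^{q-2}$ for large $t$. This proves the first two claims of (a).

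For all $a\ge0$ we have $a^2\le\psi(a)+(\lambda^{q-2}\psi(a))^{2/q}$. In particular, each $\zeta_t^2$ is integrable. By concavity, for $N>K$,

$$M_N\le\frac1N\sum_{t<K}\zeta_t^2+\frac{T_K}N+\Big(\frac{\lambda^{q-2}T_K}N\Big)^{2/q}.$$

Taking $K=0$ and applying Jensen's inequality gives the bound in (b). For the little-$o$ statements, multiply by $N^{2/q}$, let $N\to\infty$, and then let $K\to\infty$. Doing this pathwise completes (a). Doing it after taking expectations completes (b).

For (c), write

$$\psi(\sqrt\epsilon)\,\mathcal N_\epsilon=\sum_t\psi(\sqrt\epsilon)\,\mathbf 1_{\zeta_t^2>\epsilon}.$$

The $t$-th term is at most $\psi(\zeta_t)$ and tends to $0$ with $\epsilon$. The claims follow from (4) and dominated convergence. $\square$

**Proof of Corollary 2.** Let $N=2^i$. Given the trajectory, each candidate has squared gradient norm at most $2M_N$ with probability at least $1/2$. So all $i$ candidates fail this bound with probability at most $2^{-i}$.

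By (6) and Markov's inequality, the probability that some estimate has error greater than $N^{-1/(q-1)}$ is at most

$$2\sigma^p\,i^p\,N^{1-p+p/(q-1)}.$$

The exponent of $N$ is negative, because $p-1=p/(q-2)$. Both probabilities are thus summable in $i$. By the Borel–Cantelli lemma and Corollary 1(a), almost surely, for all large $i$,

$$\|\nabla f(w_N)\|\le\sqrt{2M_N}+2N^{-1/(q-1)}=o(N^{-1/q}).\qquad\square$$

**Proof of Proposition 1.** Cauchy–Schwarz applied to the tails of $\sum_k\beta_k^2$ gives $\sum_{k<N}\beta_k=o(\sqrt N)$. So for each $i\ge1$ we can choose an integer $K_i$ with

$$H_i:=4^{-i}\sqrt{K_i}\ \ge\ \max\Big\{4^i,\ \frac1L,\ 4(1+s)\sum_{k<K_i}\beta_k\Big\}.$$

Define $\varphi>0$ on $[0,\infty)$ by

$$\varphi(t)^2=D\sum_{i\ge1}\frac{2^{-i}}{H_i}e^{-t/H_i}.$$

Then $0\le-\varphi'\le L\varphi$ and $\int_0^\infty\varphi^2=D$. Also $\int_0^\infty\varphi=\infty$, since $H_i\varphi(H_i)\ge(D2^i/e)^{1/2}$ for every $i$.

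Thus $t\mapsto\int_0^t\varphi$ is a bijection of $[0,\infty)$. Let $T$ be its inverse, extended by $T(x)=x/\varphi(0)$ for $x<0$. Define $f$ by $f(0)=D$ and

$$f'(x)=-\varphi(\max\{T(x),0\}).$$

Then $T'=1/|f'|$. We have $f''=-\varphi'(T)/\varphi(T)\in[0,L]$ for $x>0$, and $f''=0$ for $x<0$. So $f$ is convex and $L$-smooth, and $f(0)-\inf f=\int_0^\infty\varphi^2=D$.

By Lemma 1, $|x_{k+1}-x_k|\le(1+s)\beta_k|f'(x_k)|$. For all large $k$ we have $(1+s)\beta_kL\le1/2$. For such $k$, $|f'|\ge|f'(x_k)|/2$ between $x_k$ and $x_{k+1}$, and hence

$$T(x_{k+1})-T(x_k)\le2(1+s)\beta_k.$$

It follows that $\max_{k<K_i}T(x_k)\le O(1)+H_i/2\le H_i$ for all large $i$. For these $i$,

$$\sqrt{K_i}\,\min_{k<K_i}|f'(x_k)|^2\ge\sqrt{K_i}\,\varphi(H_i)^2\ge\frac{D\,2^i}e,$$

and the right side tends to infinity. $\square$
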